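# Mixed Membership Estimation for Co-citation Networks: Optimal Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-citation and co-authorship networks are one-mode projections: two nodes are linked when they belong to a common group, such as a list of references. Their edges arrive in cliques, while the standard theory of mixed membership estimation assumes independent edges. We study a degree-corrected mixed membership model in which $n$ nodes join unobserved groups with an unknown size distribution, and only the binary projection is observed. Let $m$ be the average number of groups per node. We show that the minimax mean squared error is $1/m$ up to logarithmic factors, the same as if the groups were observed. For every $\zeta>0$, a polynomial-time algorithm attains this rate plus $n^{-1/2+\zeta}$, and the extra term disappears in sparse networks. Under the planted clique conjecture, the exponent $1/2$ cannot be improved. There are dense networks with two well-separated communities whose minimax error is $n^{-1+o(1)}$, and whose best polynomial-time exponent is $1/2$.

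## 1 Introduction

In a mixed membership model, node $i$ divides a unit weight among $K$ communities according to a probability vector $\pi_i$ (Airoldi et al., 2008). Jin, Ke and Luo (2017) introduced the degree-corrected mixed membership (DCMM) model and the spectral method Mixed-SCORE. When $K$ is fixed, the signal is strong and degrees are comparable, its mean squared error is $O(\log(n)/d)$, where $d$ is the average degree. This is optimal up to the logarithm (Jin and Ke, 2017). Later work treats severe degree heterogeneity (Ke and Wang, 2022) and the other model parameters (Jiang and Fan, 2024).

These results require independent edges. Some of the best-known applications of the method concern networks whose construction rules out independence. We ask what accuracy is possible for such networks, and whether a fast algorithm can attain it.

### 1.1 A motivating example: The citee network

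Jin, Ke and Luo apply Mixed-SCORE to the citee network of Ji and Jin (2016). It has 1790 statisticians, and two of them are linked if some other author has cited both. Each citer therefore contributes a clique.

This has three consequences. A citer with 100 cited authors gives each of them 99 edges, but supplies only one observation about each. Citers differ greatly in activity, so a few large cliques can hide the information in many small ones. Finally, the cliques overlap heavily (the largest degree is 977), so they cannot simply be read off the graph.

### 1.2 Main results and contributions

We model the groups by a bipartite DCMM whose expected group sizes may follow any distribution on $[1,n^{1-\kappa}]$. The table gives the optimal mean squared errors, omitting logarithms and arbitrarily small powers of $n$.

| | Sparse, $d\le n^{1-\zeta}$ | Dense, $d\asymp n$ |
|---|---|---|
| Independent edges (known) | $1/d$ | $1/n$ |
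| Projection, any estimator | $1/m$ | $1/m$ |
| Projection, polynomial time | $1/m$ | $1/m+n^{-1/2}$ |

The second row holds for each size distribution. The last entry is a worst case over size distributions with at least $m$ groups per node. Its lower bound assumes the planted clique conjecture. All other statements are unconditional.

Projection thus loses almost no information about the memberships, but it can make that information computationally inaccessible. This happens with $K=2$ and a strong signal, where the independent-edge model has no computational obstacle.

### 1.3 Connections to the literature

Without community structure, our model is a random intersection graph (Karoński et al., 1999). Recovery of the groups has been studied for sparse homogeneous graphs (Behrisch and Taraz, 2006) and for bounded group size (Bresler et al., 2024). The closest result is that of Göbel et al. (2025). They use sum-of-squares to recover groups of one common size $\gg\sqrt{n\log n}$ in dense homogeneous graphs, and they also allow corruptions. Our recovery step allows all sizes at once and unknown node heterogeneity. Its use of entrywise products of adjacency rows is inspired by Błasiok et al. (2024). Gaudio and Joshi (2023) study hard clustering from the weighted projection of a uniform hypergraph. We know of no earlier optimal rates for mixed memberships from a binary projection.

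Planted clique reductions in statistics go back to Berthet and Rigollet (2013). Ours must change polynomially many cliques, so each change must be nearly undetectable. Hardness amplification of this kind is due to Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025). Our Lemma E.1 adapts the vertex-resampling and anti-concentration argument of the latter paper.

Section 2 presents the model and method, Section 3 the theory, and Section 4 a discussion. Proofs are in the appendices.

## 2 A layered method for membership estimation

### 2.1 The projected DCMM model

Node $i$ has a degree parameter $\theta_i>0$ and a membership vector $\pi_i$. Write $x_i=\theta_i\pi_i$ and $X=[x_1,\ldots,x_n]'$. For identifiability, each column of $X$ sums to $n$.

Group $a$ has an expected size $t_a$ and a probability vector $u_a\in\mathbb R^K$ of community weights. The pairs $(t_a,u_a)$ form a Poisson process with finite intensity $\nu(dt)Q_t(du)$. Given these pairs, node $i$ joins the member set $S_a$ with probability
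$$p_{ia}=t_a\,x_i'u_a/n,$$
independently over $(i,a)$. We observe only
$$A_{ij}=1\{\text{some }S_a\text{ contains both }i\text{ and }j\},\qquad i\ne j,$$
with $A_{ii}=0$. The number of groups containing $i$ and $j$ is Poisson, so
$$\mathbb P(A_{ij}=1)=1-e^{-\Omega_{ij}},\qquad \Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j,\qquad P=n^{-2}\!\iint t^2uu'\,Q_t(du)\,\nu(dt).$$
Each edge thus follows a DCMM with a Poisson link. Define
$$m=n^{-1}\!\int t\,d\nu,\qquad \rho=n^{-2}\!\int t^2\,d\nu .$$
Here $m$ is the average number of groups per node. For bounded $\rho$, the average degree is of order $n\rho$. The *size* of a group always means $|S_a|$.

### 2.2 The clique structure of the projection

Put
$$s_0=\lceil\log^{13}n\rceil,\qquad s_1=\lceil\sqrt n\log^2n\rceil,\qquad \eta=\log^{-5}n,\qquad h=\lceil C_1\log n\rceil .$$
Large cliques need not be groups. For example, the pairwise intersections of three groups together form a clique. The next lemma separates true cliques from false ones.

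**Lemma 2.1.** *Under Assumptions 1–2 of Section 3, the following hold with probability $1-o(n^{-3})$.*

*(a) If $S$ is a group with $|S|\ge\log^8n$, and $\mathcal C\ne S$ is a clique with $|\mathcal C\cap S|\ge\eta|S|$, then $|\mathcal C|<|S|$.*

*(b) Every clique $\mathcal C$ with $|\mathcal C|\ge h$ satisfies $|\mathcal C\cap S|\ge\eta|\mathcal C|$ for some group $S$.*

To *prune* a list of sets at level $s\ge s_0$, keep its distinct cliques of size greater than $s$ and scan them in decreasing order of size. Accept $\mathcal C$ unless it shares at least $\eta|\mathcal C|$ nodes with a previously accepted set.

We use two kinds of candidate sets. Let $\bar A_{vw}=1-A_{vw}$ for $v\ne w$, and $\bar A_{vv}=0$.

- For $J=(j_1,\ldots,j_r)$ and $J'=(j_1',\ldots,j_r')$, the *contrast set* is
$$\Big\{v:\ \Big|\sum_w\bar A_{vw}\prod_{l=1}^r(\bar A_{j_l'w}-\bar A_{j_lw})\Big|\le\sqrt n\log n\Big\}.\tag{1}$$
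- For a subgraph $A^\circ$ of $A$ and a node set $J$, the *$A^\circ$-closure* of $J$ consists of all $v$ such that $\bar A_{vw}=0$ for every common $A^\circ$-neighbor $w$ of $J$.

The idea behind (1) is to pair members of a group with non-members that have nearly the same $x_i$. The differences then cancel the effect of all other groups, and no parameter has to be estimated.

### 2.3 The Layered-SCORE algorithm

Suppose all groups of size greater than $s_*$ are known. Divide the sizes up to $n$ into *layers* $(1,s_*]$, $(s_*,2s_*]$, $(2s_*,4s_*],\ldots$. For a layer $I$ with upper endpoint $s$, define:

- $A^I$, the projection of the groups with size in $I$;
- $M$, the indicator matrix of pairs $i\neq j$ covered by no group of size greater than $s$;
- $B=M\circ A^I$, $\ \hat\rho_I=n^{-2}\sum_{ij}B_{ij}$, and $\hat m_I=n\hat\rho_I/s$.

Here $\circ$ is the entrywise product. Both $M$ and $B$ are computable, since $B=M\circ A$ in the bottom layer.

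*Layered-SCORE.* Input: $A$ and $K$. Output: $\hat\pi_1,\ldots,\hat\pi_n$.

1. *Group recovery.* Use one of two versions.
   - **ES (exhaustive search).** Prune at level $s_*=s_0$ the $A$-closures of all $h$-sets.
   - **PT (polynomial time).** Prune all contrast sets at level $s_1$. If the layer $(1,4s_1]$ has $\hat\rho_I\ge n^{-\zeta/2}$, set $s_*=4s_1$. Otherwise, let $A^\circ$ consist of the edges not covered by an accepted set, add the $A^\circ$-closures of all $r$-sets to the list, and prune at level $s_*=s_0$.

2. *Layer selection.* Choose the layer with the largest $\hat m_I$. Let $\tau$ be $\hat\rho_I$ rounded up to a power of two. Put $\phi(z)=(1-e^{-\tau z})/\tau$, and let $\Phi$ be an antiderivative of $\phi$.

3. *Embedding.* Let $\mathcal P$ project each row of a matrix onto the ball of radius $R$.
   - (a) Minimize $\sum_{ij}\{M_{ij}\Phi(\Gamma_{ij})-B_{ij}\Gamma_{ij}/\tau\}$ over $\Gamma\succeq0$ with $\max_i\Gamma_{ii}\le R^2$. Write the best rank-$K$ approximation of the minimizer as $Z_0Z_0'$.
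   - (b) Starting from $Z=\mathcal P(Z_0)$, repeat the following update $\lceil\log^2n\rceil$ times:
   $$Z\leftarrow\mathcal P\big(Z-c_1G(Z)/n\big),\qquad G(Z)=\{M\circ\phi(ZZ')-B/\tau\}Z .$$
   - (c) For each $i$, delete node $i$, recount group sizes without it, and redo (a)–(b) with the same $I$ and $\tau$. Call the resulting rows $z_j$. Using the original $i$th rows of $M$ and $B$, let $\hat z_i$ minimize $\sum_{j\ne i}\{M_{ij}\Phi(z'z_j)-B_{ij}z'z_j/\tau\}$ over $\|z\|\le R$. Set $y_i=O_i\hat z_i$, where the orthogonal matrix $O_i$ aligns the $z_j$ with the corresponding rows of $Z$ by least squares.

4. *SCORE, vertex hunting and reconstruction.* Let $\bar y$ be the mean of the $y_i$. Apply successive projection to the points $y_i/(\bar y'y_i)$ to get vertices $\hat V=[\hat v_1,\ldots,\hat v_K]$. Let $\hat x_i$ be the entrywise ratio of $\hat V^{-1}y_i$ to $\hat V^{-1}\bar y$. Normalize its positive part to get $\hat\pi_i$.

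If any step is undefined, output uniform vectors. Step 3(b) is projected gradient descent as in Chen and Wainwright (2015). Step 4 uses the simplex geometry found by Jin, Ke and Luo.

The tuning constants $C_1,r,R$ (large) and $c_1$ (small) depend only on $K$, $\zeta$ and the constants in the assumptions below. The convex programs need only be solved to additive accuracy $1/n$. Version ES runs in time $n^{O(\log n)}$, and version PT runs in polynomial time.

## 3 Theoretical properties

Fix $K\ge2$, $C_0\ge13K$, and $\kappa,\zeta\in(0,1/2)$.

**Assumption 1.** $C_0^{-1}\le\theta_i\le C_0$, $\ \lambda_{\min}(X'X)\ge n/C_0$, and each community has a pure node.

This corresponds to the regime in which Mixed-SCORE is known to be optimal for independent edges.

**Assumption 2.** $\nu$ is supported on $[1,n^{1-\kappa}]$, $\ \rho\le C_0$, and $\lambda_{\min}\big(\int uu'\,Q_t(du)\big)\ge1/C_0$ for all $t$.

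The bound on $\rho$ keeps edge probabilities away from one. The last condition says that groups of every size reach all communities. The shape of $\nu$ is unrestricted and may change with $n$.

The loss is $\mathcal L=n^{-1}\sum_i\|\hat\pi_i-\pi_i\|^2$, minimized over relabelings of the communities. All error bounds hold up to such a relabeling, and all statements are for large $n$.

### 3.1 Recovery of the groups

**Theorem 3.1.** *Under Assumptions 1–2, with probability $1-o(n^{-3})$, the sets of size greater than $s_*$ returned by either version of Step 1 are exactly the groups of size greater than $s_*$.*

### 3.2 The minimax rate

For a layer $I$ with upper endpoint $s$, define
$$w_I(t)=\mathbb P(\mathrm{Poisson}(t)+2\in I),\qquad \rho_I=n^{-2}\!\int t^2w_I(t)\,d\nu,\qquad m_I=n\rho_I/s .$$

**Proposition 3.1.** *Suppose Assumptions 1–2 hold and $m_I\ge\log^{3/2}n$. Run Steps 3–4 on layer $I$ with the true groups. With probability $1-o(n^{-4})$, $\ \max_i\|\hat\pi_i-\pi_i\|^2\le C\log(n)/m_I$.*

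**Theorem 3.2 (Minimax rate).** *Under Assumptions 1–2, Layered-SCORE-ES satisfies*
$$\max_i\|\hat\pi_i-\pi_i\|^2\le C\log^{16}(n)/m$$
*with probability $1-o(n^{-3})$. Conversely, for every admissible $\nu$,*
$$\inf_{\hat\Pi}\ \sup_{X,Q}\ \mathbb E\mathcal L\ge c\min\{1,1/m\},$$
*even if the estimator knows $\nu$ and observes every $(t_a,u_a,S_a)$.*

**Remark 1** *(Comparison with independent edges).* If all groups have expected size $t$, then $d\asymp mt$. Every estimator then has a worst-case error at least of order $t/d$ (when $m\ge1$), in place of the $1/d$ suggested by the independent-edge theory.

### 3.3 The optimal rate in polynomial time

**Theorem 3.3.** *Under Assumptions 1–2, Layered-SCORE-PT satisfies*
$$\max_i\|\hat\pi_i-\pi_i\|^2\le C\log^{16}(n)/m+n^{-1/2+\zeta}$$
*with probability $1-o(n^{-3})$. If $\rho\le n^{-\zeta}$, the second term can be dropped.*

For the lower bound we use the non-uniform form of the usual conjecture (cf. Brennan et al., 2018).

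**Planted clique conjecture.** Let $\alpha<1/2$ and $k_N\le N^\alpha$. For every polynomial-size family of randomized circuits, the acceptance probabilities on $G(N,1/2)$, with and without a uniformly planted $k_N$-clique, differ by $o(1)$.

**Theorem 3.4 (Computational barrier).** *Assume the planted clique conjecture. There are known $(\nu,Q)$ satisfying Assumption 2, with $m\asymp n$ and $\rho\asymp1$, such that every randomized polynomial-time estimator has*
$$\sup_X\ \mathbb E\mathcal L\ge c\,n^{-1/2-\zeta},$$
*where the supremum is over $X$ satisfying Assumption 1.*

For these networks, Theorem 3.2 gives the minimax rate $n^{-1+o(1)}$. Since $\zeta$ is arbitrary, Theorems 3.3 and 3.4 determine the polynomial-time exponent.

**Remark 2** *(Where the barrier comes from).* Suppose a node belongs to about $n$ small groups and about $n/s$ groups of size $s$, with $s$ slightly below $\sqrt n$. The small groups carry most of the information. The random number of large groups perturbs the node's row by a relative amount $\sqrt{s/n}\approx n^{-1/4}$. Removing this perturbation requires information about cliques below the planted clique threshold.

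## 4 Discussion

For a projected network, the effective sample size of a node is its number of groups. Attaining the corresponding accuracy requires separating large groups from small ones. This can be done efficiently in sparse networks. In dense networks it leads to a polynomial gap between statistical and computational rates.

Our results assume fixed $K$, comparable $\theta_i$ and a strong signal. The logarithmic factors and the polynomial running time are far from practical, and we report no numerical study. It remains open to treat severe heterogeneity on both sides of the bipartite graph, and networks whose edges require two or more common groups.

## Appendix A Preliminaries

A probability is *negligible* if it can be made smaller than any prescribed power of $n$ by enlarging constants. An event holds *w.h.p.* if its complement has negligible probability. We take unions over polynomially many such events without comment. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

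We use the matrix Freedman inequality (Tropp, 2011). Suppose a martingale of symmetric $p\times p$ matrices starts at zero, has increments of norm at most $b$, and has predictable quadratic variation of norm at most $V$. Then its final value $Y$ satisfies
$$\mathbb P(\|Y\|\ge x)\le2p\exp\{-x^2/(2V+2bx/3)\}.\tag{2}$$
Bernstein's inequality gives (2) with $p=1$ for a centered sum over a Poisson process, with terms bounded by $b$ and variance $V$.

The numbers of groups with given member sets $S$ are independent Poisson variables. Their means $\lambda_S$ sum to at most $C_0n^2$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expected number of groups that fail a property is
$$\sum_S\lambda_S\,\mathbb P(S\text{ fails it when added to an independent copy of the process}).$$
To prove a property of all groups, it therefore suffices to *plant* a fixed set $S$ in an independent *background* process and show that failure is negligible.

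By Chernoff's bound, w.h.p. no group has size above $2n^{1-\kappa}$, and
$$\text{for all }s\ge s_0,\text{ every group of size at most }s\text{ has }t_a\le2s.\tag{3}$$

For a node set $T$, let $\mathcal F_T$ be generated by all $(t_a,u_a)$ and the memberships of the nodes in $T$. Call $T$ *regular* if:

- each pair in $T$ lies in at most $\log n$ groups;
- for $j\in T$ and $w\ne j$, the sum $\sum_{a\ni j}p_{wa}$ and its restriction to $t_a\le2s_1$ are both within $n^{-\kappa/3}$ of their means.

Regularity is $\mathcal F_T$-measurable. The unrestricted sum has mean $\Omega_{jw}\le C$ and terms at most $C_0n^{-\kappa}$. Poisson tails and (2) show that w.h.p. all sets $T$ are regular.

Let $T$ be regular with $|T|=O(\log n)$. Call a group *shared* if it contains two or more nodes of $T$, and *private to $j$* if it meets $T$ only in $j$. Given $\mathcal F_T$, the nodes $w\notin T$ choose their groups independently, and two facts hold.

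**(F1)** Node $w$ joins at least $z$ shared groups with probability at most $n^{-\kappa z/2}$. Indeed, the expected number it joins is at most $C_0|T|^2n^{-\kappa}\log n\le n^{-\kappa/2}$.

**(F2)** Node $w$ avoids all groups private to $j$ with probability $q_{jw}=e^{-\Omega_{jw}}+O(n^{-\kappa/3})\ge c$. These events are independent over $j$, and independent of which shared groups $w$ joins.

We also fix a large constant $b$ such that the following holds.

**(F3)** For each fixed $T$ with $|T|=O(\log n)$, w.h.p. no group contains more than $b$ nodes of $T$. The failure probability is at most $|T|^{b+1}\int(C_0t/n)^{b+1}d\nu\le C|T|^{b+1}n^{-\kappa(b-1)}$.

## Appendix B Cliques and candidate sets

### B.1 Proof of Lemma 2.1

(a) Plant $S$. By (F2) with $T=\{v\}$ and Chernoff's bound, w.h.p. every $v\notin S$ has at least $c|S|$ non-neighbors in $S$.

Let $T\subset S^c$ be a regular $h$-set. By (F1)–(F2), each $w\in S$ is adjacent to all of $T$ with conditional probability at most $n^{-\kappa/2}+(1-c)^h\le2n^{-\kappa/2}$. The probability that $\eta|S|$ nodes of $S$ are so adjacent is at most
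$$(2en^{-\kappa/2}/\eta)^{\eta|S|}\le e^{-\log^3n}.$$
This permits a union bound over the at most $n^h$ sets $T$.

Hence any clique with $|\mathcal C\cap S|\ge\eta|S|$ has $|\mathcal C\setminus S|<h$. If $\mathcal C\subsetneq S$, we are done. Otherwise $\mathcal C$ contains a node outside $S$, so $|\mathcal C|\le(1-c)|S|+h<|S|$.

(b) Fix an $h$-set $T$. The numbers of groups meeting $T$ in exactly $\{i,j\}$ are independent Poisson variables with bounded means. They are all positive with probability at most $(1-c)^{h(h-1)/2}\le n^{-2h}$. So w.h.p. every $h$-clique has three nodes in a common group.

Suppose $|\mathcal C\cap S_a|<\eta|\mathcal C|$ for all $a$. In a uniformly random $h$-subset of $\mathcal C$, the expected number of triples lying in a group is at most
$$h^3\sum_a\frac{\binom{|\mathcal C\cap S_a|}3}{\binom{|\mathcal C|}3}\le h^3\eta\sum_a\frac{\binom{|\mathcal C\cap S_a|}2}{\binom{|\mathcal C|}2}\le h^3\eta\log n<1 .$$
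Some $h$-subset then has no such triple, a contradiction. ∎

### B.2 Pruning and candidate lists

**Lemma B.1.** *On the event of Lemma 2.1, if a list contains all groups of size greater than $s\ge s_0$, then pruning at level $s$ returns exactly these groups.*

*Proof.* We use induction along the scan. By Lemma 2.1(a), a group $S$ shares fewer than $\eta|S|$ nodes with each earlier clique, so it is accepted.

Suppose $\mathcal C$ is not a group, and take $S$ from Lemma 2.1(b). Then $|S|\ge\eta s_0\ge\log^8n$. If $|S|\le|\mathcal C|$, part (a) applies and gives a contradiction. So $|S|>|\mathcal C|$. Thus $S$ was accepted earlier and $\mathcal C$ is rejected. ∎

**Lemma B.2.** *The following hold w.h.p.*

*(a) Every group of size greater than $s_1$ is a contrast set.*

*(b) Every group of size greater than $s_0$ is the $A$-closure of an $h$-set.*

*(c) Let $A^\circ$ consist of the edges covered by no group of size greater than $s_1$. If $n^{-2}\int_{t\le2s_1}t^2d\nu\le Cn^{-\zeta/2}$, every group with size in $(s_0,s_1]$ is the $A^\circ$-closure of an $r$-set.*

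*Proof.* (a) Partition $[0,C_0]^K$ into $O(n^{1/4})$ cubes of side at most $n^{-1/(4K)}$, and assign node $i$ to the cube containing $x_i$. In each cube with at least $r(b+1)$ nodes, fix $r$ disjoint sets of $b+1$ nodes. By (F3), w.h.p. no group contains any of these sets. A group of size greater than $s_1$ has at least $r(b+1)$ members in some cube. It therefore has both $r$ members and $r$ non-members in that cube.

Plant a set $S$ with this property, and take these nodes as $J\subset S$ and $J'\subset S^c$. Fix $v$ and put $T=J\cup J'\cup\{v\}$. Condition on the background $\mathcal F_T$, with $T$ regular and satisfying (F3). The summands in (1) are independent over $w\notin T$, and those with $w\in T$ total $O(1)$.

First let $w\notin S\cup T$, and condition on the shared groups it joins. If there are fewer than $r/(4b)$, then at least $r/2$ pairs $(j_l,j_l')$ meet none of these groups and do not contain $v$. By (F2), the factors belonging to these pairs are independent of each other and of the remaining factors. Each has mean
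$$q_{j_l'w}-q_{j_lw}=O(n^{-1/(4K)}+n^{-\kappa/3}).$$
By (F1), the summand has absolute mean at most $n^{-\kappa r/(8b)}+(Cn^{-c})^{r/2}\le1/n$ for large $r$. Hoeffding's inequality shows that these summands total $O(\sqrt{n\log n})$ w.h.p.

For $w\in S\setminus T$, the summand is $\bar A_{vw}\prod_l\bar A_{j_l'w}$. It vanishes if $v\in S$. If $v\notin S$, it is Bernoulli with mean bounded below, by (F1)–(F2). In that case these summands total at least $c|S|\gg\sqrt n\log n$ w.h.p. Hence (1) equals $S$.

(b), (c) Plant $S$ and fix $J\subset S$ of the stated size. Condition on the background $\mathcal F_J$, with $J$ regular and satisfying (F3). Suppose $w\notin S$ is a common neighbor of $J$. Then it joins at least $|J|/(2b)$ shared groups, or it joins a private group of each of at least $|J|/2$ nodes missed by its shared groups.

In case (b), this has probability at most $n^{-\kappa h/(4b)}+(1-c)^{h/2}$. In case (c), by (3), we need only count private groups with $t_a\le2s_1$. Regularity then bounds the probability by
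$$n^{-\kappa r/(4b)}+(Cn^{-\zeta/2}+n^{-\kappa/3})^{r/2}.$$
Both bounds are negligible. So all common neighbors lie in $S$, and the closure contains $S$.

Now fix $v\notin S$. In case (b), $v$ has a non-neighbor in $S\setminus J$ w.h.p. In case (c), each $w\in S\setminus J$ avoids all background groups meeting $J\cup\{v\}$ with conditional probability at least $c$, independently over $w$. Some $w$ does so w.h.p. This $w$ is a common $A^\circ$-neighbor of $J$ and is not adjacent to $v$. In both cases $v$ is outside the closure. ∎

## Appendix C Analysis of one layer

### C.1 Concentration

**Lemma C.1.** *Let $\mathcal A$ be a family of sets with sizes in $[2,s]$. Let $A^{\mathcal A}$ be the projection of the groups in $\mathcal A$, let $W=A^{\mathcal A}-\mathbb EA^{\mathcal A}$, and put $d_{\mathcal A}=\max_i\sum_{S\in\mathcal A,\,S\ni i}\lambda_S|S|$. Fix a symmetric matrix $N$ and numbers $a_j$, with all entries in $[-1,1]$. Then w.h.p.*
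$$\|N\circ W\|+\max_i\Big|\sum_ja_jW_{ij}\Big|\le C\big(\sqrt{sd_{\mathcal A}\log n}+s\log n\big).$$

*Proof.* Reveal one at a time the independent indicators $\xi_S$ that $S$ is a group. The Doob martingale of $N\circ W$ has increments $(\xi_S-\mathbb E\xi_S)D_S$. Here $D_S$ is predictable, supported on $S\times S$, and has entries in $[-1,1]$. Thus $\|D_S\|\le s$ and $D_S^2\preceq|S|^2\mathrm{diag}(1_S)$. Since $\mathrm{Var}(\xi_S)\le\lambda_S$, the quadratic variation has norm at most $sd_{\mathcal A}$. Apply (2). For the $i$th row sum, only sets containing $i$ contribute, and the same bounds hold. ∎

Fix a layer $I$ with upper endpoint $s\ge s_0$. Let $\Omega^I_{ij}$ be the expected number of its groups that contain $i$ and $j$. Put
$$P_I=n^{-2}\!\iint t^2w_I(t)\,uu'\,Q_t(du)\,\nu(dt).$$
By Assumption 2, the eigenvalues of $P_I$ lie in $[\rho_I/C_0,\rho_I]$.

**Lemma C.2.** *We have $|\Omega^I_{ij}-x_i'P_Ix_j|\le Cs/n$. There is a deterministic matrix $\bar M$ with entries in $[c,1]$ such that, w.h.p.,*
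$$\|M-\bar M\|+\max_i\Big\|\sum_j(M-\bar M)_{ij}x_jx_j'\Big\|\le Cn^{1-\kappa/3},\tag{4}$$
$$\big\|B-M\circ(1-e^{-XP_IX'})\big\|\le Cs\big(\sqrt{m_I\log n}+\log n\big),\tag{5}$$
$$\hat m_I\le C(m_I+\log n),\qquad\text{and}\qquad \hat m_I\ge cm_I\ \text{ if }m_I\ge\log^{3/2}n.\tag{6}$$
*The function $1-e^{-z}$ acts entrywise. The same bounds hold after one node is deleted from all groups.*

*Proof.* Given $(t,u)$, the number of members other than $i$ and $j$ is a sum of independent Bernoulli variables, with mean $t-O(t/n)$. Such a sum is within its largest success probability, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984). It is therefore within $Ct/n$ of $\mathrm{Poisson}(t)$. For $t>2s$, both laws give probability at most $e^{-cs}$ to $[0,s]$. Integrating against $t^2(x_i'u)(x_j'u)/n^2$, and using $\rho\le C_0$, proves the first claim.

For (4), apply Lemma C.1 to the sets with sizes in $(s,2n^{1-\kappa}]$, for which $d_{\mathcal A}\le Cn$. Let $\bar M_{ij}\ge e^{-\Omega_{ij}}$ be the probability that no such group covers $\{i,j\}$, and set $\bar M_{ii}=1$.

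For (5), condition on $M$, which is independent of $A^I$. Apply Lemma C.1 with $N=M$ and
$$d_{\mathcal A}\le2\max_i\sum_j\Omega^I_{ij}\le C(n\rho_I+s).$$
Replacing $\Omega^I$ by $XP_IX'$ costs at most $Cs$ in operator norm.

By (5), $\hat m_I$ is within $C(\sqrt{m_I\log n}+\log n)$ of a quantity of order $\langle M,XP_IX'\rangle/(ns)$. The matrix $XP_IX'$ is positive semidefinite with trace $O(n\rho_I)$. Its entries are nonnegative and sum to $n^2\rho_I$. So (4) gives $\langle M,XP_IX'\rangle\asymp n^2\rho_I$, and (6) follows. Deleting a node changes none of these arguments. ∎

### C.2 Proof of Proposition 3.1

Put $\epsilon=\sqrt{\log(n)/m_I}=o(1)$. By (6), w.h.p. $\tau$ takes one of $O(1)$ values of order $\rho_I$, so we may treat it as fixed.

Let $X^*=XP_I^{1/2}/\sqrt\tau$, with rows $x_i^*$, and let $\Gamma^*=X^*X^{*\prime}$. Then $\|x_i^*\|\le R$ and $\lambda_{\min}(X^{*\prime}X^*)\ge cn$. Also $c\le\phi'\le C$ on $[-R^2,R^2]$. By (5),
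$$B/\tau=M\circ\phi(\Gamma^*)+E,\qquad\|E\|\le Cn\epsilon .$$
Write $\mathrm{dist}(Z)=\min_O\|Z-X^*O\|_F$, where $O$ ranges over orthogonal matrices. Lemma 5.4 of Tu et al. (2016) states that
$$\|ZZ'-\Gamma^*\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(X^{*\prime}X^*)\,\mathrm{dist}(Z)^2.\tag{7}$$

**Initialization.** Let $\Delta=\hat\Gamma-\Gamma^*$, where $\hat\Gamma$ is the minimizer in Step 3(a). Comparing objective values gives
$$c\|M\circ\Delta\|_F^2\le\|E\|\,\|\Delta\|_*\le Cn^2\epsilon .$$
By the Schur product theorem, $\Delta\circ\Delta$ is a signed sum of four positive semidefinite matrices, each with trace at most $R^4n$. So (4) gives
$$\|M\circ\Delta\|_F^2=\langle M,\Delta\circ\Delta\rangle\ge c\|\Delta\|_F^2-Cn^{2-\kappa/3}.$$
Thus $\|\Delta\|_F=o(n)$. Rank truncation at most doubles this error, and (7) gives $\mathrm{dist}(Z_0)=o(\sqrt n)$. The projection $\mathcal P$ never increases $\mathrm{dist}$.

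**Gradient steps.** Let $Z$ have rows of norm at most $R$, and rotate $X^*$ to attain $\mathrm{dist}(Z)$. Put $D=Z-X^*$, with rows $d_i$, and let $\Delta=ZZ'-\Gamma^*$.

The entry $\Delta_{ij}^2$ equals $(d_i'x_j^*)^2+(d_j'x_i^*)^2$ plus $O(1)$ terms of the form $f_ig_j$, with $|f_i|\le C\|d_i\|$ and $|g_j|\le C\|d_j\|$. Apply the row bound in (4) to the first two terms and the operator bound to the others. This gives
$$|\langle M-\bar M,\Delta\circ\Delta\rangle|\le Cn^{1-\kappa/3}\|D\|_F^2 .$$
Together with (7), it yields $\|M\circ\Delta\|_F^2\ge cn\|D\|_F^2$.

Since $DZ'+ZD'=\Delta+DD'$ and $\|\Delta\|_F\le C\sqrt n\|D\|_F$, we obtain
$$\langle G(Z),D\rangle\ge cn\|D\|_F^2-C\sqrt n\|D\|_F^3-Cn^{3/2}\epsilon\|D\|_F,$$
$$\|G(Z)\|_F\le Cn\|D\|_F+Cn^{3/2}\epsilon .$$
For small $c_1$, and as long as $\mathrm{dist}(Z)/\sqrt n$ is below a small constant, one step gives
$$\mathrm{dist}(Z_{\rm new})^2\le(1-c)\,\mathrm{dist}(Z)^2+Cn\epsilon^2 .$$
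By induction, the final iterate has $\mathrm{dist}(Z)\le C\sqrt n\,\epsilon$. The same holds for each leave-one-out fit.

**Individual rows.** Fix $i$, and rotate $X^*$ so that $\sum_{j\ne i}\|z_j-x_j^*\|^2\le Cn\epsilon^2$. By (4), the Hessian of the objective in Step 3(c) has smallest eigenvalue at least $cn$. To prove $\|\hat z_i-x_i^*\|\le C\epsilon$, it suffices to bound by $Cn\epsilon$ the gradient at $x_i^*$, which is
$$g=\sum_{j\ne i}M_{ij}z_j\{\phi(z_j'x_i^*)-A^I_{ij}/\tau\}.$$

Condition on all $(t_a,u_a)$, on the memberships of the other nodes, and on the memberships of $i$ in groups with $|S_a\setminus\{i\}|\ge s$. This fixes the $z_j$ and the $M_{ij}$. It also fixes the index set
$$\mathcal G=\{a:|S_a\setminus\{i\}|+1\in I\}.$$
Node $i$ still joins these groups independently.

The sum $Y_j=\sum_{a\in\mathcal G,\,a\ni j}p_{ia}$ has unconditional mean $\Omega^I_{ij}$. By (3), we may discard the terms with $t_a>2s$, which changes this mean negligibly. The remaining terms are at most $Cs/n$. Since $s\log(n)/n\asymp\tau\epsilon^2$, inequality (2) gives $|Y_j-\Omega^I_{ij}|\le C\tau\epsilon$ for all $j$, w.h.p. The conditional mean of $A^I_{ij}$ is therefore
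$$1-e^{-Y_j}+O(s/n)=\tau\phi(x_i^{*\prime}x_j^*)+O(\tau\epsilon).$$
So the conditional mean of $g$ has norm at most $Cn\epsilon+C\sum_j\|z_j-x_j^*\|\le Cn\epsilon$.

Changing whether $i$ joins $a\in\mathcal G$ moves $g$ by at most $R|S_a\setminus\{i\}|/\tau\le Rs/\tau$. The Doob martingale of each coordinate of $g$ thus has quadratic variation at most
$$C\tau^{-2}s\sum_jY_j\le Csn/\tau .$$
By (2), $\|g\|\le Cn\epsilon$ w.h.p.

Both $Z$ and the leave-one-out fit are within $C\sqrt n\,\epsilon$ of rotations of $X^*$. Since $\lambda_{\min}(X^{*\prime}X^*)\ge cn$, the matrix $O_i$ is within $C\epsilon$ of the rotation between them. Hence, uniformly in $i$,
$$y_i=Hx_i+O(\epsilon),\qquad\text{where }H'H=P_I/\tau .$$

**Vertex hunting.** Let $\beta=P_I1_K/\tau$, whose entries are of order one. Then $\bar y=H1_K+O(\epsilon)$, and
$$\frac{y_i}{\bar y'y_i}=V\,\frac{\beta\circ x_i}{\beta'x_i}+O(\epsilon),\qquad V=H\,\mathrm{diag}(\beta)^{-1}.$$
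These points are perturbed convex combinations of the columns of $V$. Pure nodes attain every column, and the singular values of $V$ are of order one. Under these conditions, successive projection returns the columns within a constant times the maximal perturbation, provided that perturbation is small (Gillis and Vavasis, 2014, Theorem 3).

Thus $\hat V=V+O(\epsilon)$ up to relabeling. It follows that $\hat V^{-1}y_i=\beta\circ x_i+O(\epsilon)$ and $\hat V^{-1}\bar y=\beta+O(\epsilon)$. So $\hat x_i=x_i+O(\epsilon)$ and $\hat\pi_i=\pi_i+O(\epsilon)$. ∎

## Appendix D Proofs of the upper bounds

**Theorem 3.1.** For version ES, combine Lemmas B.1 and B.2(b).

For version PT, Lemmas B.1 and B.2(a) show that the first pruning is correct. Let $I=(1,4s_1]$. If $\rho_I$ exceeds a large constant times $n^{-\zeta/2}$, then by (6) the algorithm w.h.p. stops with $s_*=4s_1$. Otherwise the hypothesis of Lemma B.2(c) holds, because $w_I(t)\ge1/2$ for $t\le2s_1$. The second pruning, if performed, is then also correct. ∎

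**Theorem 3.2, upper bound.** The claim is trivial if $m\le\log^{16}n$, so assume otherwise.

Let $\xi=\mathrm{Poisson}(t)+2$. By Markov's inequality, $\xi\le6t$ with probability at least $1/2$. When $s_*=s_0$, the layer containing $\xi$ has upper endpoint at most $s_0\xi$. Therefore
$$\sum_Im_I\ge\frac1n\int\frac{t^2}{12s_0t}\,d\nu=\frac m{12s_0}.$$
There are $O(\log n)$ layers, so $\max_Im_I\ge cm/\log^{14}n\ge c\log^2n$. By (6), the selected layer has $m_I$ within a constant factor of this maximum. Apply Proposition 3.1, with a union bound over the layers. ∎

**Theorem 3.3.** If $s_*=s_0$, the preceding argument applies. If $s_*=4s_1$, the bottom layer has $\hat m_I\ge n^{1-\zeta/2}/(4s_1)$. By (6) and Proposition 3.1, the squared error is then at most
$$Cn^{-1/2+\zeta/2}\log^3n\le n^{-1/2+\zeta}.$$
Finally, if $\rho\le n^{-\zeta}$, then (6) gives $\hat\rho_I\le C(\rho+s_1\log(n)/n)<n^{-\zeta/2}$ for $I=(1,4s_1]$. Hence $s_*=s_0$. ∎

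## Appendix E Lower bounds

### E.1 Reduction to testing, and the lower bound in Theorem 3.2

Let $Q_t$ be uniform on the basis vectors $e_1,\ldots,e_K$. For each $k$, give $\lfloor n/(2K)\rfloor$ nodes the vector $x_i=Ke_k$. Pair up the remaining nodes, and give pair $l$ the two vectors
$$1_K+\sigma_l\delta e_1\quad\text{and}\quad1_K-\sigma_l\delta e_1,\qquad\sigma_l\in\{\pm1\},\quad\delta\le1/2 .$$
A leftover node receives $1_K$. The columns of $X$ sum to $n$, and Assumption 1 holds.

Given an estimator, relabel its communities to best fit the pure nodes, which do not depend on $\sigma$. Guess $\sigma_l$ by the sign of $\hat\pi_i(1)-1/K$ at the first node of pair $l$.

If $\mathcal L$ is below a small constant, this relabeling is the optimal one, and each wrong guess adds at least $c\delta^2/n$ to the loss. In all cases, therefore, $\mathcal L$ is at least $c\delta^2$ times the fraction of wrong guesses. Averaging over $\sigma$ gives
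$$\sup_X\mathbb E\mathcal L\ge c\delta^2(1-\mathrm{adv}).\tag{8}$$
Here $\mathrm{adv}$ is the largest change, over all $l$ and $\sigma$, in the probability of guessing $\sigma_l=1$ when $\sigma_l$ alone is flipped.

With all $(t_a,u_a,S_a)$ observed, one flip has Kullback–Leibler divergence at most $C\delta^2\int(t/n)\,d\nu=C\delta^2m$. Take $\delta^2=c\min\{1,1/m\}$. Pinsker's inequality gives $\mathrm{adv}\le1/2$, and (8) completes the proof. ∎

### E.2 Moment matching for planted cliques

Fix a root $o\in[n]$, and write $K_S$ for the clique on $S\cup\{o\}$. Let $\mathbb G(t)$ be the law of $G\cup K_S$, where $G\sim G(n,1/2)$ and each non-root vertex enters $S$ independently with probability $t/n$.

**Lemma E.1.** *Assume the planted clique conjecture and fix $0<\alpha<1/2$. There is $L=L(\alpha)$ with the following property. Let $F(t)$ be the acceptance probability, on $\mathbb G(t)$, of a polynomial-size family of randomized circuits. Take boundedly many points $t_j\in[0,n^\alpha]$ and weights $c_j$, possibly depending on $n$, such that*
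$$\sum_j|c_j|\le1,\qquad\sum_jc_jt_j^v=0\quad(0\le v\le L).$$
*Then $|\sum_jc_jF(t_j)|\le n^{-2}$ for all large $n$.*

*Proof.* Let $\gamma=(1/2-\alpha)/2$, $\ \omega=n^{-\gamma}$, $\ t^*=n^{\alpha+\gamma}$ and $L=\lceil6/\gamma\rceil$. Let $f(G)$ be the acceptance probability on input $G$. By first permuting the non-root vertices at random, we may assume that $f$ is invariant under such permutations.

For $q\in[0,1]$, let $\mathcal R$ contain each non-root vertex independently with probability $q$. Resample uniformly all pairs not inside $\mathcal R\cup\{o\}$. This turns $\mathbb G(t)$ into $\mathbb G(qt)$. Let $T_q$ be the associated averaging operator. It multiplies the Fourier character of an edge set $e$ by $q^{v(e)}$, where $v(e)$ counts the non-root vertices touched by $e$. Define
$$g=\sum_jc_jT_{t_j/n^\alpha}f,\qquad \Psi=T_\omega g .$$
Then $|g|\le1$ and $\mathbb E_{\mathbb G(t^*)}\Psi=\sum_jc_jF(t_j)$.

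The moment conditions remove every character of $g$ with $v(e)\le L$. Hence
$$\mathbb E_{\mathbb G(0)}\Psi^2\le\omega^{2L}\le n^{-12}.\tag{9}$$

Suppose the conclusion fails for infinitely many $n$. Under $\mathbb G(t^*)$, the event $|S|>2t^*$ is negligible. So for these $n$ there is a set $S$, of some size $k\le2t^*$, such that $\Psi_S(G)=\Psi(G\cup K_S)$ has mean at least $n^{-2}/2$ in absolute value.

Write $g_U(G)=g(G\cup K_U)$. The Fourier coefficients of $\Psi_S$ are
$$\hat\Psi_S(e)=\mathbb E_{\mathcal R}\big[1\{e\text{ lies inside }\mathcal R\cup\{o\}\}\,\hat g_{S\cap\mathcal R}(e)\big].$$
By Cauchy–Schwarz, $\hat\Psi_S(e)^2\le\omega^{v(e)}\,\mathbb E_{\mathcal R}\,\hat g_{S\cap\mathcal R}(e)^2$. By Parseval, the part of $\Psi_S$ with $v(e)>L$ has second moment at most $\omega^L\le n^{-6}$.

The remaining part $p$ is a polynomial of degree at most $L^2$, with $\|p\|_2\ge n^{-2}/2$. Bonami's inequality gives $\mathbb Ep^4\le9^{L^2}(\mathbb Ep^2)^2$ (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $|p|\ge n^{-2}/4$ with probability bounded below. Hence
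$$\mathbb P(|\Psi_S|\ge n^{-2}/5)\ge c>0 .$$
By symmetry, this holds for every $k$-set $S$.

We can estimate $\Psi$ to within $o(n^{-2})$, with probability $1-o(1)$, using $n^5$ Monte Carlo runs for each $j$. Threshold the absolute value of the estimate at $n^{-2}/10$. By (9), this test distinguishes $G(n,1/2)$ from a uniformly planted $K_S$ with $|S|=k$, with constant advantage.

It remains to remove the root. Its two degree distributions differ by $O(k/\sqrt n)=o(1)$ in total variation. So for some $N\in[n/3,n]$, the test keeps a constant advantage conditionally on the root having degree $N$. Under this conditioning, the neighborhood of the root is uniformly distributed. It induces $G(N,1/2)$ with or without a planted $k$-clique, and all other pairs of non-root vertices are uniform. We can therefore embed an ordinary planted clique instance as this neighborhood. Since $\alpha+\gamma<1/2$, this contradicts the conjecture. ∎

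### E.3 Proof of Theorem 3.4

**Construction.** Let $\alpha=(1-\zeta)/2$, and take $L$ from Lemma E.1. Put $s=n^\alpha/(KL)$ and
$$t_0=1,\quad\nu_0=12n^2,\qquad t_j=js,\quad\nu_j=n^2/(Lt_j^2)\quad(1\le j\le L).$$
Let $\nu$ put mass $K\nu_j$ at $t_j$. Each community then has groups of expected size $t_j$ at intensity $\nu_j$. We have $\rho=13K$ and $m\asymp n$, and Assumption 2 holds.

Use the configurations of Section E.1 with $\delta^2=n^{-1/2-\zeta}$. By (8), it suffices to show that $\mathrm{adv}=o(1)$. One flip changes two nodes, and we change them one at a time. The intermediate model is well defined, although its first column sum differs slightly from $n$.

Thus we fix a node $i$ and a polynomial-size test $\psi$, and compare $x_i(1)=1-\delta$ with $x_i(1)=1+\delta$. The worst choices of $i$ and of the other parameters can be built into the circuit for each $n$.

**A statistically invisible change.** Write $a=x_i(1)$. Only the groups of community 1 depend on $a$. Among those with parameter $t_j$, the groups that omit $i$ have intensity $\nu_j(1-at_j/n)$. Those that contain $i$ have intensity
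$$\mu_j(a)=a\nu_jt_j/n .$$
In both cases, the law of the other members does not depend on $a$.

The divergence between Poisson laws with means $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. So the groups omitting $i$ contribute a divergence of $O(\delta^2)$, and we may freeze their intensities at $a=1-\delta$. Let $\mathbb P_\mu$ be the resulting law when the community-1 groups containing $i$ have intensities $\mu=(\mu_0,\ldots,\mu_L)$. Write $\mu^\pm=\mu(1\pm\delta)$.

Let $\ell_1,\ldots,\ell_L$ be the Lagrange basis polynomials for the points $t_1,\ldots,t_L$. They satisfy $|\ell_j(1)|\le C$. Define
$$c_0=\mu_0^+-\mu_0^-=24\delta n,\qquad c_j=-c_0\,\ell_j(1)/t_j\quad(1\le j\le L).$$
Interpolating $t^{v-1}$ at $t=1$ gives
$$\sum_{j=0}^Lc_jt_j^v=0,\qquad1\le v\le L.\tag{10}$$

The vectors $\mu^-+c$ and $\mu^+$ agree in coordinate $0$. Their other coordinates are of order $n/s$ and differ by $O(\delta n/s)$. The divergence between $\mathbb P_{\mu^-+c}$ and $\mathbb P_{\mu^+}$ is therefore
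$$O(\delta^2n/s)=O(n^{-\zeta/2}).$$

**A computationally invisible change.** It remains to compare $\mathbb P_{\mu^-}$ with $\mathbb P_{\mu^-+c}$.

For $z\in[0,1]$, let $F_z(t)$ be the acceptance probability of $\psi$ after one extra group is added to a sample from $\mathbb P_{\mu^-+zc}$. This group contains $i$, and contains each $w\ne i$ independently with probability $tx_w(1)/n$. Differentiating the Poisson probabilities and applying the mean value theorem gives, for some $z$,
$$\mathbb P_{\mu^-+c}(\psi=1)-\mathbb P_{\mu^-}(\psi=1)=\sum_{j=0}^Lc_j\{F_z(t_j)-F_z(0)\}.\tag{11}$$

Let $U=\{w:x_w(1)>0\}$. The groups with parameter $t_0$ give every two-element subset of $U$ an intensity of at least $12e^{-1}-o(1)>\log2$. Splitting off intensity $\log2$ from each such pair yields an independent copy of $G(|U|,1/2)$.

Consider the following procedure, applied to a sample from $\mathbb G(Kt)$ with root $i$.

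1. Retain $i$, and retain each $w\ne i$ with probability $x_w(1)/K$. Resample uniformly all pairs not inside the retained set.
2. Delete the edges not inside $U$.
3. Add the edges of an independent sample of the groups that remain after the splitting.
4. Run $\psi$.

The procedure does not depend on $t$, and it accepts with probability $F_z(t)$. A polynomial-size circuit implements it with error at most $n^{-10}$.

Apply Lemma E.1 to the points $0,Kt_0,\ldots,Kt_L$, with weights $-\sum_jc_j,\ c_0,\ldots,c_L$. These weights sum to zero, satisfy the remaining moment conditions by (10), and have total absolute value $O(n)$. After rescaling, the lemma shows that (11) is $O(1/n)$. Hence $\mathrm{adv}=o(1)$, and (8) proves the theorem. ∎
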